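\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\vocab}[1]{\textbf{#1}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\hK}{\widehat K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[The Pascal Matrix and a Discarded Jacobi Block]
{The Pascal Matrix, a Discarded Jacobi Block and Ramanujan's Cubic Nome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $N\times N$ symmetric Pascal matrix commutes with a Jacobi matrix, which
arises as the finite block of a reducible semi-infinite one. We show that the
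remaining infinite block determines the function taking the finite block to the
Pascal matrix: for $N\geq 2$, it is a Blaschke product whose poles are the
eigenvalues of the infinite block. We also prove that the spectra of the two
blocks satisfy exact quantization conditions. From these we derive an asymptotic
formula for all eigenvalues of the Pascal matrix as $N\to\infty$, with a uniform
relative error $O(N^{-1}\log N)$. In particular, away from the center and the
ends of the spectrum, ratios of consecutive eigenvalues converge to values of
Ramanujan's cubic nome.
\end{abstract}
\maketitle

\section{Introduction}
In time and band limiting, the commuting differential operator does more than
supply eigenfunctions. Slepian also used it to find the asymptotics of the
eigenvalues of the limiting operator \cite{S1,S2}. In this paper we do the same
for the symmetric Pascal matrix
$$(T_N)_{jk}=\binom{j+k}{j},\quad 0\leq j,k<N,$$
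starting from an exact formula for its eigenvalues.

Casper and Zurri\'an \cite[Theorem 3.2]{CZ} found two Jacobi matrices $J$ and
$\widetilde J$ that commute with the semi-infinite Pascal matrix $T$. The
combination $\cK=N^2J-\widetilde J-\frac12(N^2-1)I$ has entries
$$\cK_{n-1,n}=\cK_{n,n-1}=A_n=n(N^2-n^2),\quad
\cK_{nn}=B_n=(n+\tfrac12)\left(2(n+\tfrac12)^2-N^2+\tfrac12\right).$$
Since $A_N=0$, it splits as
$$\cK=\left[\begin{array}{c|c}K&\mathbf 0\\\hline\mathbf 0&\hK\end{array}\right]$$
with $K$ of size $N\times N$. They deduce that $K$, which is their
$J_N-\frac12(N^2-1)I$, commutes with $T_N$ \cite[Theorem 3.3]{CZ}, and they show
that its spectrum $\mu_0<\dots<\mu_{N-1}$ is symmetric about $0$
\cite[Theorem 4.1]{CZ}. The block $\hK$ plays no further part in their work, and
we call it the \vocab{discarded block}.

We ask what the discarded block knows about the Pascal matrix. It turns out to
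hold exactly the information missing from the commutation relation, namely
\emph{which} function of $K$ the matrix $T_N$ is. To state this along with its
consequences, put $F(x)={}_2F_1(\frac13,\frac23;1;x)$ and
\begin{gather*}
\Phi(t)=\frac{2\pi}{3\sqrt3}\int_0^tF(r^2)\,dr,\qquad
G(t)=\frac13\int_0^tF(1-r^2)\,dr,\\
\delta(\xi)=\frac{\xi\log|\xi|-\xi-\arg\Gamma(\frac12+i\xi)}{\pi},\qquad
\gamma_\ell=\frac{\ell!}{\sqrt{2\pi}}\left(\frac{e}{\ell+\frac12}\right)^{\ell+\frac12},
\end{gather*}
where the argument is continuous and $\delta(0)=0$.

\smallskip\noindent
{\bf Main Theorem.} {\em Let $N\geq2$, and let $\lambda_0\leq\dots\leq\lambda_{N-1}$
be the eigenvalues of $T_N$.
\begin{enumerate}[\rm(a)]
\item The discarded block has simple discrete spectrum $\nu_0<\nu_1<\cdots$, with
$\nu_0>\|K\|$ and $\sum_j\nu_j^{-1}<\infty$, and
$$T_N=\prod_{j=0}^\infty(\nu_jI+K)(\nu_jI-K)^{-1}.$$
\item Define $y_m>0$ for $m\geq0$ by
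$\sum_j\arctan(y_m/\nu_j)=\frac\pi3(m+\frac12)$. Then for $0\leq k<N$ and $j\geq0$,
$$\sum_{m=0}^\infty\arctan\frac{\mu_k}{y_m}=\pi\Bigl(k-\frac{N-1}2\Bigr),\qquad
\sum_{m=0}^\infty\arctan\frac{\nu_j}{y_m}=\pi\Bigl(j+\frac{N+1}2\Bigr).$$
\item For all sufficiently large $N$ and every $0\leq k<N$, the equation
$$NG(t)+\delta\bigl(Nt/\sqrt3\bigr)=k-\frac{N-1}2$$
has a unique root $t_k\in(-1,1)$. Uniformly in $k$, we have $\mu_k=N^3t_k+O(N)$ and
$$\lambda_k=\frac{\gamma_{N-1-k}}{\gamma_k}\,e^{N\Phi(t_k)}
\left(1+O\Bigl(\frac{\log N}N\Bigr)\right).$$
\end{enumerate}}
\medskip

Part (c) is a single formula for a spectrum that stretches from about $4^{-N}$ to
about $4^N$. It gives the limiting distribution of $N^{-1}\log\lambda_k$, as well
as the behavior of the extreme eigenvalues and of those closest to $1$
(Corollary \ref{cor:regimes}). It also shows that if $k/N\to\frac12+G(t)$ with
$0<t<1$, then
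\begin{equation}\label{eq:nome}
\frac{\lambda_k}{\lambda_{k+1}}\longrightarrow
\exp\left(-\frac{2\pi}{\sqrt3}\,\frac{F(t^2)}{F(1-t^2)}\right).
\end{equation}
The right-hand side is the nome attached to $1-t^2$ in Ramanujan's theory of
elliptic functions of signature three \cite{BBG}.

It has long been known that the eigenvalues of $T_N$ come in reciprocal pairs
\cite{L}. The characteristic polynomial has been evaluated at the sixth roots of
unity in connection with plane partitions \cite{A,CEKZ}, and Mitra \cite{M}
conjectured its asymptotic expansion at a fixed point of the unit circle. That
expansion concerns a fixed argument, whereas most eigenvalues are exponentially
large or small, and we neither use it nor prove it. The closest work to ours is
by Casper \cite{C}. He showed that generating functions of eigenvectors of $K$
satisfy a third-order differential equation, and for odd $N$ he found the
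eigenvector of $T_N$ with eigenvalue $1$. Up to a change of variable, his
equation is our starting point, and the transformation $R$ of Section
\ref{sec:quant} also appears in his paper. We know of no earlier formula of the
kind in (a), (b) or (c) for the Pascal matrix.

Several of our ideas have precedents in other settings. Bernard, Cramp\'e and
Vinet \cite{BCV1,BCV2} wrote time and band limiting operators as functions of
their commuting operators, by a different method. Connes and Moscovici \cite{CM}
studied the prolate operator outside its usual interval, which is the continuous
counterpart of looking at $\hK$. The strategy of turning a rotational symmetry
into identities for spectral determinants, and these into exact quantization
conditions, is taken from Voros \cite{V} and, for third-order equations, from
Dorey and Tateo \cite{DT}. The case $N=0$ of Equation \eqref{eq:disc} below is
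the equation studied by Hollands and Neitzke \cite{HN}.

\smallskip\noindent
{\bf Notation.} We use the following conventions.
\begin{itemize}
\item Indices start at $0$, and $N\geq2$.
\item We write $u=z(1-z)$ and $s=\log\frac z{1-z}$. A dot stands for
$d/ds=u\,\partial_z$.
\item $\Omega$ is the plane cut along $(-\infty,0]$ and $[1,\infty)$, and
$\mathbb H$ is the upper half-plane.
\end{itemize}

\section{The discarded block and the product formula}
\subsection{The spectral determinant}
The entries of $\cK$ satisfy $A_n+B_n+A_{n+1}=(N^2-1)(n+\frac12)$. Hence for a
finitely supported real vector $v$,
\begin{equation}\label{eq:form}
\langle\cK v,v\rangle=(N^2-1)\sum_n(n+\tfrac12)v_n^2-\sum_nA_{n+1}(v_{n+1}-v_n)^2.
\end{equation}
The number $A_n$ is positive for $0<n<N$ and negative for $n>N$, so
\begin{equation}\label{eq:gap}
\|K\|=\mu_{N-1}\leq(N^2-1)(N-\tfrac12),\qquad\hK\geq(N^2-1)(N+\tfrac12).
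\end{equation}
Define polynomials $p_n(\mu)$ for $n\geq N$ by $p_N=1$ and
$A_{n+1}p_{n+1}+B_np_n+A_np_{n-1}=\mu p_n$.

\begin{lemma}\label{lem:det}
The matrix $\hK$ is essentially self-adjoint, with simple discrete spectrum
$\nu_0<\nu_1<\cdots$ satisfying $\sum_j\nu_j^{-2/3}<\infty$. The sequence $p_n(0)$
is positive and increasing, and
$$\lim_{n\to\infty}\frac{p_n(\mu)}{p_n(0)}=D(\mu):=\prod_{j=0}^\infty\Bigl(1-\frac\mu{\nu_j}\Bigr).$$
\end{lemma}
\begin{proof}
At $\mu=0$ the recurrence reads
$$|A_{n+1}|(p_{n+1}-p_n)=|A_n|(p_n-p_{n-1})+(N^2-1)(n+\tfrac12)p_n,$$
so $p_n(0)$ increases. In particular it is not square summable. By the limit
point criterion \cite{Ak}, $\hK$ is essentially self-adjoint. Its spectrum is
simple because the first basis vector is cyclic.

Let $\hK_M$ be the section of $\hK$ with indices $N\leq n<M$, and extend
$\hK_M^{-1}$ by zero. Then $\langle\hK_M^{-1}w,w\rangle$ is the maximum of
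$2\langle v,w\rangle-\langle\hK v,v\rangle$ over vectors $v$ supported on these
indices. Thus $\hK_M^{-1}$ increases to $\hK^{-1}$ as a quadratic form. By
\eqref{eq:form} and the Cauchy--Schwarz inequality,
$v_n^2\leq\langle\hK v,v\rangle\sum_{l>n}|A_l|^{-1}$. Therefore
$$(\hK^{-1})_{nn}\leq\sum_{l>n}|A_l|^{-1}=O(n^{-2}).$$
It follows that $\hK^{-1}$ is of trace class and that $\hK_M^{-1}\to\hK^{-1}$ in
trace norm. Jensen's inequality gives
$\tr\hK^{-2/3}\leq\sum_n((\hK^{-1})_{nn})^{2/3}<\infty$. Finally,
$p_M(\mu)/p_M(0)=\det(I-\mu\hK_M^{-1})$, and this converges to
$\det(I-\mu\hK^{-1})=D(\mu)$.
\end{proof}

\subsection{A third-order equation}
Identify a vector $v$ with $\sum_nv_nz^n$. Evaluating both sides on monomials
shows that
\begin{equation}\label{eq:K}
\cK=-\partial_zu\partial_zu\partial_z+N^2\partial_z-(N^2-1)(u\partial_z+\tfrac12u').
\end{equation}
With $P=N^2-(N^2-1)u$, the equation $\cK f=\mu f$ therefore becomes
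\begin{equation}\label{eq:ode}
\cL_\mu f:=\dddot f-P\dot f-\tfrac12\dot Pf+\mu uf=0.
\end{equation}
Let $V_\mu$ be its space of solutions on $\Omega$. The reflection
$f(z)\mapsto f(1-z)$ sends $s$ to $-s$, and so maps $V_\mu$ to $V_{-\mu}$. The
bilinear expression
$$[f,g]=\ddot fg-\dot f\dot g+f\ddot g-Pfg$$
satisfies
\begin{equation}\label{eq:green}
\frac d{ds}[f,g]=g\,\cL_\mu f+f\,\cL_{-\mu}g=-u(g\,\cK f+f\,\cK g).
\end{equation}
In particular, it is constant for $f\in V_\mu$ and $g\in V_{-\mu}$.

The point $z=0$ is a regular singularity with exponents $N$, $0$ and $-N$. The
solution with exponent $N$ is the generating function of the discarded block,
$$E_\mu(z)=\sum_{n\geq N}p_n(\mu)z^n.$$
It is entire in $\mu$, because $|p_n(\mu)|\leq p_n(0)D(-|\mu|)$. There is a second
solution
\begin{equation}\label{eq:log}
\phi_\mu(z)+\kappa(\mu)E_\mu(z)\log z,\qquad
\kappa(\mu)=-\frac{\det(\mu I-K)}{2N^2A_1\cdots A_{N-1}},
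\end{equation}
where $\phi_\mu$ is a power series with $\phi_\mu(0)=1$, real for real $\mu$. To
find $\kappa$, compare coefficients of $z^{N-1}$. The recurrence for the first $N$
coefficients of $\phi_\mu$ gives $-\det(\mu I-K)/(A_1\cdots A_{N-1})$ for
$(\cK-\mu)\phi_\mu$, while $(\cK-\mu)(E_\mu\log z)$ gives
$dA_n/dn|_{n=N}=-2N^2$. A third solution is asymptotic to $z^{-N}$.

These expansions may be differentiated, and we record two consequences. A
solution $f$ that is bounded at $0$ has a limit $f(0)$, and it is a multiple of
$E_\mu$ if $f(0)=0$. Also, if $f\in V_\mu$ and $g\in V_{-\mu}$ are bounded at $0$,
then
\begin{equation}\label{eq:bdry}
[f,g]=-N^2f(0)g(0).
\end{equation}
By reflection, the exponents at $z=1$ are also $N$, $0$ and $-N$.

\begin{lemma}\label{lem:bounded}
There is a constant $c_N>0$ such that $(1-z)^NE_\mu(z)\to c_ND(\mu)$ as
$z\uparrow1$. Moreover, there is a solution $f_\mu\in V_\mu$, entire in $\mu$ and
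real on $(0,1)$ for real $\mu$, with
$$f_\mu(0)=D(\mu),\qquad f_\mu(1)=D(-\mu),\qquad f_\mu(1-z)=f_{-\mu}(z).$$
\end{lemma}
\begin{proof}
The coefficients of $E_0$ are positive and have a divergent sum. Thus $E_0$ is
unbounded at $1$, and so $E_0\sim c_N(1-z)^{-N}$ with $c_N>0$. For the same
reason, Lemma \ref{lem:det} and Abel's theorem give $E_\mu/E_0\to D(\mu)$ as
$z\uparrow1$.

For $g,h\in V_{-\mu}$, put $w=\dot gh-g\dot h$. Equation \eqref{eq:ode} gives
$\ddot w=Pw+\ddot g\dot h-\dot g\ddot h$, and the derivative of
$\ddot g\dot h-\dot g\ddot h$ is $-(\frac12\dot P+\mu u)w$. Hence $w\in V_\mu$. Now
take $g=E_{-\mu}(z)$ and $h=E_\mu(1-z)$. As $s\to-\infty$, the leading terms of $g$
and $h$ are $e^{Ns}$ and $c_ND(\mu)e^{-Ns}$. As $s\to\infty$, they are
$c_ND(-\mu)e^{Ns}$ and $e^{-Ns}$. Therefore $f_\mu=w/(2Nc_N)$ has the stated
properties.
\end{proof}

\subsection{The product formula}
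The Main Theorem is proved in three steps, which are Theorems \ref{thm:product},
\ref{thm:quant} and \ref{thm:asymp}. Here is the first.

\begin{theorem}\label{thm:product}
For $N\geq2$ we have $T_N=D(-K)D(K)^{-1}$. Consequently
$$\lambda_k=\prod_{j=0}^\infty\frac{\nu_j+\mu_k}{\nu_j-\mu_k}
\quad\text{and}\quad
\log T_N=2\sum_{r=0}^\infty\frac{\tr\hK^{-2r-1}}{2r+1}\,K^{2r+1}.$$
\end{theorem}
\begin{proof}
Let $Kv=\mu v$ with $v_0=1$. Since $K$ has simple spectrum and commutes with
$T_N$, we have $T_Nv=\lambda v$ for some $\lambda$. The first row of $T_N$
consists of ones, so the polynomial $f=\sum_nv_nz^n\in V_\mu$ has $f(1)=\lambda$.

The solution $D(\mu)f-f_\mu$ vanishes at $0$, so it is a multiple of $E_\mu$. It
is also bounded at $1$. By \eqref{eq:gap} we have $D(\mu)\neq0$, so $E_\mu$ is
unbounded at $1$ and the multiple is zero. Evaluating at $1$ gives
$\lambda=D(-\mu)/D(\mu)$. This ratio increases on $(-\nu_0,\nu_0)$, so $\mu_k$ is
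paired with $\lambda_k$. The series follows by expanding the logarithm, since
$\|K\|<\nu_0$.
\end{proof}

\begin{example}\rm
For $N=2$, the eigenvalues of $K$ are $\pm\frac32\sqrt5$. Thus the eigenvalues of
the discarded block satisfy
$$\prod_{j=0}^\infty\frac{2\nu_j+3\sqrt5}{2\nu_j-3\sqrt5}=\frac{3+\sqrt5}2.$$
\end{example}

\section{A symmetry of order three and exact quantization}\label{sec:quant}
\subsection{The Pascal matrix as a rotation}
The M\"obius map $\sigma(z)=1/(1-z)$ has order three and preserves $\mathbb H$.
Define
$$Rf(z)=\frac1{1-z}f\Bigl(\frac1{1-z}\Bigr),\quad\text{so that}\quad
R^{-1}f(z)=\frac1zf\Bigl(1-\frac1z\Bigr),\quad R^3=-1.$$
Since $Rz^k=\sum_j\binom{j+k}jz^j$, the map $R$ is the action of $T$ on generating
functions. The relation $T\cK=\cK T$ says that the differential operators
$R^{-1}\cK R$ and $\cK$ agree on polynomials, so they are equal. Thus $R$ acts on
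$V_\mu$, once solutions are restricted to $\mathbb H$.

We also have
\begin{equation}\label{eq:inv}
[Rf,Rg]=[f,g]\circ\sigma.
\end{equation}
Indeed, both sides have the same derivative, by \eqref{eq:green} and
$\sigma'=\sigma^2$. Their difference is therefore a bilinear differential
expression that is constant for all $f$ and $g$. Jets at two points can be
prescribed independently, so this expression is zero.

Next, $R^{-1}E_\mu$ behaves like $(z-1)^N$ at $z=1$, which forces
\begin{equation}\label{eq:RE}
R^{-1}E_\mu(z)=(-1)^NE_{-\mu}(1-z).
\end{equation}
Finally, $Rf_\mu$ is bounded at $0$, with limit $f_\mu(1)=D(-\mu)$. Hence there is
an entire function $W$ such that
\begin{equation}\label{eq:W}
D(\mu)Rf_\mu-D(-\mu)f_\mu=W(\mu)E_\mu\quad\text{on }\mathbb H.
\end{equation}
The modulus of $W$ on the real line involves only the discarded block, while its
imaginary part involves both blocks.

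\begin{proposition}\label{prop:W}
For all $\mu$,
\begin{equation}\label{eq:WW}
2c_NW(\mu)W(-\mu)=(-1)^{N-1}\bigl(D(\mu)^3+D(-\mu)^3\bigr).
\end{equation}
For real $\mu$,
\begin{equation}\label{eq:ImW}
\overline{W(\mu)}=(-1)^{N-1}W(-\mu),\qquad\im W(\mu)=-\pi\kappa(\mu)D(\mu)D(-\mu).
\end{equation}
\end{proposition}
\begin{proof}
Write $D_\pm=D(\pm\mu)$, $f=f_\mu$ and $g=f_{-\mu}$. By \eqref{eq:inv},
\eqref{eq:bdry} and $R^3=-1$,
$$[Rf,R^{-1}g]=-[f,Rg]=N^2D_+^2,\qquad[f,R^{-1}g]=[Rf,g]=-N^2D_-^2.$$
Pairing \eqref{eq:W} with $R^{-1}g$ therefore gives
$$W(\mu)[E_\mu,R^{-1}g]=N^2(D_+^3+D_-^3).$$
On the other hand, \eqref{eq:W} at $-\mu$ and \eqref{eq:RE} give
$$D_-g-D_+R^{-1}g=(-1)^NW(-\mu)E_\mu(1-z).$$
We pair this with $E_\mu$. Here $[E_\mu,g]=0$ by \eqref{eq:bdry}, and letting
$s\to\infty$ shows that $[E_\mu(z),E_\mu(1-z)]=2N^2c_ND_+$. Thus
$[E_\mu,R^{-1}g]=(-1)^{N-1}2N^2c_NW(-\mu)$, which proves \eqref{eq:WW}.

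Now let $\mu$ be real. The antilinear map $Ch(z)=\overline{h(1-\bar z)}$ on
functions on $\mathbb H$ satisfies
$$CR=R^{-1}C,\qquad Cf_\mu=f_{-\mu},\qquad CE_\mu=(-1)^NR^{-1}E_{-\mu}.$$
Applying $RC$ to \eqref{eq:W} and comparing with \eqref{eq:W} at $-\mu$ gives the
first formula in \eqref{eq:ImW}. For the second, take boundary values of
\eqref{eq:W} at a small $z<0$. There $Rf_\mu$ and $E_\mu$ are real, while
\eqref{eq:log} shows that $\im f_\mu=\pi\kappa(\mu)D(\mu)E_\mu$.
\end{proof}

\subsection{The zeros of $W$}
Put $\theta(y)=\sum_j\arctan(y/\nu_j)$. This function is odd and unbounded, with
$\theta'>0$. We have $D(-iy)/D(iy)=e^{2i\theta(y)}$ for real $y$, while
$|D(-\mu)|\neq|D(\mu)|$ if $\re\mu\neq0$. The zeros of $D(\mu)^3+D(-\mu)^3$ are
therefore simple, and they are the points $\pm iy_m$ defined by
\begin{equation}\label{eq:ym}
\theta(y_m)=\frac\pi3\Bigl(m+\frac12\Bigr),\quad m\geq0.
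\end{equation}
By \eqref{eq:WW}, exactly one point of each pair is a zero of $W$. The next
proposition says that it is always the upper one.

\begin{proposition}\label{prop:zeros}
We have $\sum_my_m^{-1}<\infty$ and $W(\mu)=W(0)\prod_m(1+i\mu/y_m)$, where
$W(0)$ is a nonzero real multiple of $i^{N-1}$.
\end{proposition}
\begin{proof}
Suppose that $W(\mu)=0$ for $\mu=-iy$ with $y>0$. By \eqref{eq:W}, the solution
$f=f_\mu$ is an eigenfunction of $R$. In terms of $X=uf$, Equation \eqref{eq:K}
takes the form
$$X'''=U_0X'+\tfrac12U_0'X-\mu u^{-2}X,\qquad U_0=(N^2-1)(1-u)u^{-2}.$$
A M\"obius change of variable preserves this form, provided that $X\partial_z$,
$U_0\,dz^2$ and $u^{-2}dz^3$ are transformed as tensors. Let $\rho=e^{i\pi/3}$ be
the fixed point of $\sigma$ in $\mathbb H$, and set $z=\rho(1-w)/(1-\rho^2w)$. This
identifies $\mathbb H$ with the unit disc and $\sigma$ with a rotation of order
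three. It also gives
$$\frac{(1-u)\,dz^2}{u^2}=\frac{9w\,dw^2}{(1-w^3)^2},\qquad
\frac{dz^3}{u^2}=\frac{-3\sqrt3\,i\,dw^3}{(1-w^3)^2}.$$
Hence $Y=X\,dw/dz$ satisfies, as a function of $w$,
\begin{equation}\label{eq:disc}
Y'''=UY'+\tfrac12U'Y+\frac{3\sqrt3\,i\mu}{(1-w^3)^2}\,Y,\qquad
U=\frac{9(N^2-1)w}{(1-w^3)^2}.
\end{equation}
The map $R$ acts on $X\partial_z$ as minus the pullback by $\sigma$, so $Y$ is an
eigenfunction of the rotation. A nonzero solution of \eqref{eq:disc} vanishes to
order at most two at $w=0$. After scaling, we therefore have $Y=w^j(1+O(w^3))$
with $j\in\{0,1,2\}$. Since $i\mu=y>0$, the coefficients of \eqref{eq:disc} have
nonnegative Taylor series, and by induction so does $Y$. Thus $Y(w)\geq w^j$ on
$(0,1)$. But $w=1$ corresponds to $z=0$, where $f$ is bounded and $u$ vanishes, so
$Y(w)\to0$ as $w\uparrow1$. This contradiction shows that the zeros of $W$ are the
points $iy_m$.

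Equation \eqref{eq:ImW} implies the identity of entire functions
$$W(\mu)-(-1)^{N-1}W(-\mu)=-2\pi i\,\kappa(\mu)D(\mu)D(-\mu).$$
Multiplying by $W(\mu)$ and using \eqref{eq:WW}, we see that $W$ solves a monic
quadratic equation. By Lemma \ref{lem:det}, its coefficients have order at most
$2/3$. So $W$ has order at most $2/3$, and Hadamard's theorem gives the product.
The claim about $W(0)$ is \eqref{eq:WW} at $\mu=0$.
\end{proof}

\begin{theorem}\label{thm:quant}
Let $N\geq2$ and $\Theta(\mu)=\sum_m\arctan(\mu/y_m)$. Then
$$\Theta(\mu_k)=\pi\Bigl(k-\frac{N-1}2\Bigr)\quad(0\leq k<N),\qquad
\Theta(\nu_j)=\pi\Bigl(j+\frac{N+1}2\Bigr)\quad(j\geq0).$$
\end{theorem}
\begin{proof}
By Proposition \ref{prop:zeros}, the real zeros of $\im W$ are the points where
$\Theta\in\pi(\mathbb Z+\frac{N-1}2)$. By \eqref{eq:ImW}, \eqref{eq:log} and
\eqref{eq:gap}, they are also the points
$$\cdots<-\nu_1<-\nu_0<\mu_0<\dots<\mu_{N-1}<\nu_0<\nu_1<\cdots.$$
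Since $\Theta$ is an odd increasing bijection of $\mathbb R$, the result follows by
counting.
\end{proof}

\section{Asymptotics of the spectrum}
The advantage of Theorem \ref{thm:quant} is that it reduces the study of both
spectra to the imaginary $\mu$-axis. There, Equation \eqref{eq:ode} has no turning
points on $(0,1)$. In this section $N$ is larger than a suitable absolute
constant, and all implied constants are absolute unless stated otherwise.

We need some standard facts about $F$ \cite[Chapter 15]{DLMF}. It is positive and
increasing on $(-\infty,1)$. For large $r$, the function $F(-r)$ is a convergent
power series in $r^{-1/3}$, beginning with a positive multiple of $r^{-1/3}$. Also
\begin{equation}\label{eq:Flog}
F(1-x)=\frac{\sqrt3}{2\pi}\log\frac{27}x+O(x|\log x|),\quad x\downarrow0.
\end{equation}
The jump of $F$ across its cut at $1+r$ is $i\sqrt3F(-r)$, so Cauchy's formula
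gives
\begin{equation}\label{eq:Stieltjes}
F(1-x)=\frac{\sqrt3}{2\pi}\int_0^\infty\frac{F(-r)}{r+x}\,dr,\quad x>0.
\end{equation}
Termwise integration and Gauss's sum give
$G(1)=\frac13\,{}_2F_1(\frac13,\frac23;\frac32;1)=\frac12$. By Stirling's formula,
$\delta$ is bounded, and $\delta(\xi)=O(\xi^{-1})$ and $\delta'(\xi)=O(\xi^{-2})$
for $\xi\geq1$.

We will twice use the midpoint rule. With $x_m=(m+\frac12)/N$, it states that
\begin{equation}\label{eq:mid}
\Bigl|\sum_{m<M}\varphi(x_m)-N\int_0^{M/N}\varphi\,dx\Bigr|
\leq\frac1{8N}\int_0^\infty|\varphi''|\,dx.
\end{equation}

\subsection{The phase on the imaginary axis}
Put $H(\tau)=\frac1{\sqrt3}\int_0^\tau F(-r^2)\,dr$.

\begin{lemma}\label{lem:wkb}
Uniformly for $\tau\geq0$, we have $\frac3\pi\theta(N^3\tau)=NH(\tau)+O(1/N)$.
\end{lemma}
\begin{proof}
Let $\mu=iN^3\tau$, and consider $f=f_\mu/D(\mu)$ for real $s$. It tends to $1$ as
$s\to-\infty$ and to $e^{2i\theta}$ as $s\to\infty$, where $\theta=\theta(N^3\tau)$.
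Since $\cL_{-\mu}\bar f=0$, Equation \eqref{eq:bdry} gives
$$\frac{d^2}{ds^2}|f|^2-3|\dot f|^2-P|f|^2=[f,\bar f]=-N^2.$$
At a maximum of $|f|^2$ this yields $P|f|^2\leq N^2$. As $P\geq\frac34N^2$, we
conclude that $|f|^2\leq\frac43$ everywhere.

Next we construct an approximate solution. Let $\eta(s)\geq0$ be the real root of
$$\eta^3+(1-u)\eta=\tau u,$$
and put $\Delta=3\eta^2+1-u$, which is comparable to $1+\eta^2$. Then
$$\dot u=(1-2z)u,\qquad\dot\eta=(1-2z)\,\eta\,\frac{1+\eta^2}\Delta.$$
By induction, the $s$-derivatives of $u$ and $\eta$ of any fixed order are $O(u)$
and $O(\eta)$ respectively. Moreover, $|\dot\eta|$ is comparable to $\eta$ for
$|s|\geq1$. Using $\eta$ as the variable on each of these two half-lines, we get
\begin{equation}\label{eq:L1}
\int_{-\infty}^\infty\Bigl(u+\frac\eta\Delta\Bigr)ds=O(1).
\end{equation}
Define
$$a=-\frac{\dot\Delta}{2\Delta},\qquad
b=\frac{3\eta a^2+3\eta\dot a+3a\dot\eta+\ddot\eta-u\eta}\Delta,\qquad
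q=iN\eta+a+\frac{ib}N.$$
The function $a$ and its first two derivatives are $O((u+\eta^2)/\Delta)$, while
$b$ and its first two derivatives are $O(\eta/\Delta)$. The function
$g=\exp\int_{-\infty}^sq$ has modulus $\Delta^{-1/2}$, and $\cL_\mu g=Qg$ with
$$Q=q^3+3q\dot q+\ddot q-Pq-\tfrac12\dot P+iN^3\tau u.$$
Substitute $P=N^2(1-u)+u$ and expand in powers of $N$. The definitions of $\eta$,
$a$ and $b$ make the coefficients of $N^3$, $N^2$ and $N$ vanish. Each remaining
term is a nonpositive power of $N$ times a nonempty product of factors from the
list $u,\,a,\,b,\,\eta b$, possibly with derivatives on the individual letters.
Each such factor is bounded and is $O(u+\eta\Delta^{-1/2})$. Hence
$Qg=O(u+\eta/\Delta)$.

Now \eqref{eq:green}, \eqref{eq:L1} and the bound on $f$ give
$$-N^2\bigl(g|_{s=\infty}\,e^{-2i\theta}-1\bigr)=\int_{-\infty}^\infty Qg\bar f\,ds=O(1).$$
Here $g|_{s=\infty}=\exp(iN\int\eta+\frac iN\int b)$ and $\int b=O(1)$. So
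$2\theta-N\int\eta$ lies within $O(1/N)$ of $2\pi\mathbb Z$. It is continuous in
$\tau$ and vanishes at $\tau=0$, so it is $O(1/N)$.

It remains to show that $\int\eta\,ds=\frac{2\pi}3H(\tau)$. Both sides vanish at
$0$ and are real analytic in $\tau\in\mathbb R$, the left side having derivative
$\int_0^1dz/\Delta$. It is therefore enough to treat small $\tau$, where Lagrange
inversion gives
$$\frac d{d\tau}\int\eta\,ds=\sum_{k\geq0}(-\tau^2)^k\binom{3k}k
\int_0^1\frac{u^{2k}\,dz}{(1-u)^{3k+1}}.$$
Substitute $z=\frac12+\frac{\sqrt3}2\tan\phi$ with $|\phi|<\pi/6$. Then
$$\frac{27u^2}{4(1-u)^3}=\cos^23\phi,\qquad\frac{dz}{1-u}=\frac2{\sqrt3}\,d\phi,$$
so the last integral equals $\frac{2\pi}{3\sqrt3}(\frac4{27})^k(\frac12)_k/k!$.
Since $\binom{3k}k(\frac4{27})^k(\frac12)_k=(\frac13)_k(\frac23)_k/k!$, the series
sums to $\frac{2\pi}{3\sqrt3}F(-\tau^2)$.
\end{proof}

\subsection{The spectra of the two blocks}
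Write $S_N(t)=NG(t)+\delta(Nt/\sqrt3)$.

\begin{lemma}\label{lem:count}
Uniformly for $t\geq0$, we have $\frac1\pi\Theta(N^3t)=S_N(t)+O(1/N)$. Moreover,
$S_N'\geq N/4$ on $(0,1]$.
\end{lemma}
\begin{proof}
We may assume $t>0$. Let $h$ be the inverse function of $H$. It is odd and real
analytic, it is convex on $[0,\infty)$, and $h'(0)=\sqrt3$. Put
$\varrho(x)=\log\bigl(h(x)/(\sqrt3x)\bigr)$ and $\vartheta=x\,d/dx$. For $x\leq1$,
the functions $\varrho$, $\vartheta\varrho$ and $\vartheta^2\varrho$ are $O(x^2)$.
For $x\geq1$, the last two are bounded, by the expansion of $F$ at infinity.

Lemma \ref{lem:wkb} and \eqref{eq:ym} give $y_m=N^3h(x_m+O(N^{-2}))$. Let
$\alpha(x)=\arctan(t/h(x))$ and $x_*=H(t)$. Since $h(x)/x$ is increasing,
$$|\alpha'(x)|=O\Bigl(\frac1x\min\Bigl(\frac t{h(x)},\frac{h(x)}t\Bigr)\Bigr)
=O\Bigl(\frac1x\min\Bigl(\frac{x_*}x,\frac x{x_*}\Bigr)\Bigr).$$
The sum of this bound over the points $x_m$ is $O(N)$, whatever the value of
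$x_*$. Therefore $\Theta(N^3t)=\sum_m\alpha(x_m)+O(1/N)$.

We apply \eqref{eq:mid} to $\varphi(x)=\alpha(x)-\arctan(t/(\sqrt3x))$. With
$\omega(v)=\arctan e^{-v}$ and $v=\log(\sqrt3x/t)$, we have
$\varphi=\omega(v+\varrho)-\omega(v)$. The first three derivatives of $\omega$ are
bounded, so $\vartheta\varphi$ and $\vartheta^2\varphi$ are $O(\min(x^2,1))$. Thus
$\int|\varphi''|=O(1)$, uniformly in $t$. With $\xi=Nt/\sqrt3$, we obtain
$$\sum_m\alpha(x_m)-N\int_0^\infty\alpha\,dx
=\lim_{M\to\infty}\Bigl(\sum_{m<M}\arctan\frac\xi{m+\frac12}
-\int_0^M\arctan\frac\xi x\,dx\Bigr)+O(1/N).$$
The finite sum is $\xi\log M-\arg\Gamma(\frac12+i\xi)+o(1)$, and the integral next
to it is $\xi\log M-\xi\log\xi+\xi+o(1)$. So the limit is $\pi\delta(\xi)$.
Finally, \eqref{eq:Stieltjes} gives
$$\frac d{dt}\int_0^\infty\alpha\,dx
=\frac1{\sqrt3}\int_0^\infty\frac{\tau F(-\tau^2)}{\tau^2+t^2}\,d\tau
=\frac\pi3F(1-t^2).$$
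Hence $\int\alpha\,dx=\pi G(t)$, which proves the first claim.

For the second, note that $S_N'/N=\frac13F(1-t^2)+\delta'(\xi)/\sqrt3$ and that
$F(1-t^2)\geq1$ for $t\leq1$. Thus $S_N'\geq N/4$ whenever $\xi$ exceeds a suitable
absolute constant $\xi_0$. For $\xi\leq\xi_0$ we have $\pi\delta'(\xi)=\log\xi+O(1)$,
and \eqref{eq:Flog} gives
\begin{equation}\label{eq:center}
S_N'(t)=\frac N{\sqrt3\,\pi}\bigl(\log N+O(1)\bigr).\qedhere
\end{equation}
\end{proof}

\subsection{The eigenvalues of the Pascal matrix}
Lemma \ref{lem:count} locates the poles $\nu_j$ accurately enough to evaluate the
product in Theorem \ref{thm:product}. Put
$$\varepsilon(\zeta)=\log\Gamma(\zeta+\tfrac12)-\zeta\log\zeta+\zeta-\tfrac12\log2\pi.$$
Then $\varepsilon(\ell+\frac12)=\log\gamma_\ell$, and $\varepsilon(\zeta)=O(1/\zeta)$
for $\zeta\geq\frac14$.

\begin{lemma}\label{lem:ratio}
Uniformly for $0\leq t<1$, and with $\zeta=N(\frac12-G(t))$, we have
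$$\log\frac{D(-N^3t)}{D(N^3t)}=N\Phi(t)+\varepsilon(\zeta)+O\Bigl(\frac{\log N}N\Bigr).$$
\end{lemma}
\begin{proof}
For $x\geq0$, define $r(x)\geq1$ by $G(r(x))=\frac12+x$. This function is smooth,
with $r'>0$. For $x\geq1$ it is comparable to $x^3$, with $r'=O(x^2)$ and
$r''=O(x)$. By \eqref{eq:gap} we have $\nu_j>N^3$, so the term $\delta$ in
$S_N(\nu_j/N^3)$ is $O(1/N)$. Theorem \ref{thm:quant} and Lemma \ref{lem:count} then
give
$$\nu_j=N^3r\bigl(x_j+O(N^{-2})\bigr).$$
Let $\beta(x)=\log\frac{r(x)+t}{r(x)-t}$. We have $|\beta'|\leq2r'/(r^2-1)$, which
is $O(1/x)$ for $x\leq1$ and $O(x^{-4})$ for $x\geq1$. The logarithm in the
statement is therefore $\sum_j\beta(x_j)+O(N^{-1}\log N)$.

We apply \eqref{eq:mid} to
$$\varphi(x)=\beta(x)+\log\Bigl(x+\frac\zeta N\Bigr)
=\log(r+t)+\log\frac{G(r)-G(t)}{r-t}.$$
For $x\geq1$, the first expression shows that $\varphi''=O(x^{-2})$. For $x\leq1$,
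consider the divided difference in the second. It is at least $G'(r)$, by
concavity of $G$. It and its first two $r$-derivatives are bounded uniformly in
$t$. This is clear for $t\leq\frac12$, and for $t\geq\frac12$ it follows by writing
it as $\int_0^1G'(t+v(r-t))\,dv$. Hence $\int|\varphi''|=O(1)$, and
$$\sum_j\beta(x_j)-N\int_0^\infty\beta\,dx
=\lim_{M\to\infty}\Bigl(\int_0^M\log(x+\zeta)\,dx
-\sum_{j<M}\log(j+\tfrac12+\zeta)\Bigr)+O(1/N).$$
By Stirling's formula, the limit is $\varepsilon(\zeta)$. Finally,
\eqref{eq:Stieltjes} gives
$$\frac d{dt}\int_0^\infty\beta\,dx=\frac13\int_1^\infty\frac{2rF(1-r^2)}{r^2-t^2}\,dr
=\frac{2\pi}{3\sqrt3}F(t^2),$$
so that $\int\beta\,dx=\Phi(t)$.
\end{proof}

\begin{theorem}\label{thm:asymp}
For all sufficiently large $N$ and all $0\leq k<N$, the equation
$S_N(t)=k-\frac{N-1}2$ has a unique root $t_k\in(-1,1)$. Uniformly in $k$,
$$\mu_k=N^3t_k+O(N),\qquad
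\log\lambda_k=N\Phi(t_k)+\log\frac{\gamma_{N-1-k}}{\gamma_k}+O\Bigl(\frac{\log N}N\Bigr).$$
\end{theorem}
\begin{proof}
The functions $S_N$ and $\Phi$ are odd, and we have $\mu_{N-1-k}=-\mu_k$ and
$\lambda_{N-1-k}=1/\lambda_k$. So we may assume $k\geq\frac{N-1}2$, in which case
$\log\gamma_k=O(1/N)$. The root exists and is unique because $S_N$ is increasing
on $[-1,1]$ and $S_N(1)=\frac N2+O(1/N)$.

Put $t=\mu_k/N^3$ and $\ell=N-1-k$. By \eqref{eq:gap}, $0\leq t\leq1-\frac1{2N}$.
Theorem \ref{thm:quant} and Lemma \ref{lem:count} give $S_N(t)=S_N(t_k)+O(1/N)$, and
hence $t=t_k+O(N^{-2})$. By \eqref{eq:Flog}, $\Phi'=O(\log N)$ between these two
points, so
$$N\Phi(t)=N\Phi(t_k)+O(N^{-1}\log N).$$
The value of $\zeta$ in Lemma \ref{lem:ratio} is
$$\zeta=\ell+\tfrac12+\delta(Nt/\sqrt3)+O(1/N).$$
If $t\geq\frac12$, then $\zeta=\ell+\frac12+O(1/N)$, and $\varepsilon'$ is bounded
on $[\frac14,\infty)$. If $t<\frac12$, then $\zeta$ and $\ell$ are both comparable
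to $N$. In either case $\varepsilon(\zeta)=\log\gamma_\ell+O(1/N)$. The result now
follows from Theorem \ref{thm:product} and Lemma \ref{lem:ratio}.
\end{proof}

This completes the proof of the Main Theorem. The formula simplifies in each part
of the spectrum.

\begin{corollary}\label{cor:regimes}
The following hold as $N\to\infty$.
\begin{enumerate}[\rm(1)]
\item The empirical distribution of the numbers $N^{-1}\log\lambda_k$ converges
weakly to the image under $\Phi$ of the probability measure
$\frac13F(1-t^2)\,dt$ on $[-1,1]$. Its support is $[-\log4,\log4]$.
\item If $k/N\to\frac12+G(t)$ with $0<t<1$, then \eqref{eq:nome} holds.
\item For fixed $\ell\geq0$, with an implied constant depending on $\ell$,
$$\lambda_{N-1-\ell}=\frac1{\lambda_\ell}
=\frac{\ell!\,4^N}{\sqrt{2\pi}}\Bigl(\frac2{9N}\Bigr)^{\ell+\frac12}
\left(1+O\Bigl(\frac{\log N}N\Bigr)\right).$$
\item If $n=k-\frac{N-1}2$ is positive and stays bounded, then
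$\log\lambda_k\sim\dfrac{2\pi^2n}{3\log N}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\delta$ and $\log\gamma_\ell$ are bounded, we have
$G(t_k)=\frac kN-\frac12+O(1/N)$ and $N^{-1}\log\lambda_k=\Phi(t_k)+O(1/N)$. This
gives the limit in (1). The inequalities
$\binom{2N-2}{N-1}\leq\lambda_{N-1}\leq\tr T_N\leq4^N$ then show that
$\Phi(1)=\log4$.

In (2) we have $t_k\to t$ and $N(t_{k+1}-t_k)\to1/G'(t)$, and the factors $\gamma$
tend to $1$. Hence $\log(\lambda_{k+1}/\lambda_k)\to\Phi'(t)/G'(t)$, which is
\eqref{eq:nome}.

In (3), the number $d=1-t_{N-1-\ell}$ equals $3(\ell+\frac12)/N+O(N^{-2})$. By
\eqref{eq:Flog},
$$\Phi(1-d)=\log4-\frac d3\Bigl(1+\log\frac{27}{2d}\Bigr)+O(d^2|\log d|),$$
and it remains to substitute this into Theorem \ref{thm:asymp}.

In (4), Equation \eqref{eq:center} gives $t_k\sim\sqrt3\,\pi n/(N\log N)$, and
$\Phi'(0)=2\pi/(3\sqrt3)$.
\end{proof}

\section{Numerical comparison}
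The asymptotic formula is already accurate for small matrices. For $N=15$, the
table below compares it with three of the eigenvalues reported in
\cite[Section 5]{CZ}, taken from the center, the interior and the end of the
spectrum. These values are only an illustration and are not used in the proofs.

\begin{center}
\medskip
\begin{tabular}{c|c|c|c|c}
$k$ & $\mu_k/N^3$ & $t_k$ & $\log\lambda_k$ & $N\Phi(t_k)+\log(\gamma_{N-1-k}/\gamma_k)$\\\hline
$8$ & $0.0701$ & $0.0701$ & $1.271$ & $1.270$\\
$11$ & $0.4073$ & $0.4071$ & $7.474$ & $7.472$\\
$14$ & $0.9029$ & $0.9025$ & $17.791$ & $17.790$
\end{tabular}
\medskip
\end{center}

\end{document}
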